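# Learning an unknown tree of environments and a disentangled representation under random sparse changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based regularization (Layne et al., 2024) disentangles latent variables by exploiting sparse changes of a linear predictor along a known tree of environments. Learning the tree from the predictors appears circular: they are identified only up to an invertible linear map, which distorts the distances between them. We show that the circle can be broken.

Let $k$ latent effects undergo independent Bernoulli($\theta$)–Gaussian changes along a binary tree of any shape, with $n$ leaves and comparable branch lengths. Suppose that $\theta k\ge C\log^2 n$ and that only the leaf predictors are given, in an arbitrary unknown basis. If $n\ge Ck/\theta^3$, a polynomial-time algorithm recovers the unrooted tree exactly with high probability. If the predictors are exact, $\theta<1$, and $n$ exceeds a polynomial in $k/(1-\theta)$, it also recovers the latents exactly, up to permutation and scaling.

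Tree recovery requires $\theta k\gtrsim\log n$. For Gaussian changes and a data-dependent basis it also requires $n>k$. As a by-product, a phylogeny with comparable branch lengths can be reconstructed in polynomial time from $O(\log^2 n)$ Brownian traits whose nonsingular covariance is arbitrary and unknown.

## 1 Introduction

Measurements of a biological system are usually several steps removed from the variables that govern it. Causal representation learning tries to recover those variables, and it needs structure beyond independent samples to do so.

Take the example of Layne et al. (2024). Gene expression determines latent quantities, such as pathway activities, which affect a phenotype. The effects differ between cell types, but each step of differentiation alters only some of them. Their method, tree-based regularization (TBR), penalizes the number of changes along the tree of cell types. They prove that it disentangles the latents when the tree is known, the predictor is matched at every node, and each branch changes at most one effect.

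In practice, ancestors are unobserved and the tree must be estimated. The single-cell experiment of Layne et al. uses a clustering dendrogram in its place. This raises a basic question: is the tree side information that the learner must be given, or can it be learned together with the representation?

The difficulty is that each unknown hides the other. Given the true latent coordinates, distances between predictors reveal the tree. Given the tree, differences between neighbours reveal the coordinates. A fitted network supplies neither, because its coordinates are an arbitrary linear mixture of the true ones. The covariance of the leaf predictors does not in general undo this mixture, since shared ancestry makes the leaves strongly dependent. Phylogenetics meets the same difficulty when trees are inferred from correlated quantitative traits (Felsenstein, 1988).

We show that both unknowns can be recovered in polynomial time when the changes are random, branch lengths are comparable, each branch changes at least $C\log^2 n$ effects on average, and there are enough leaves. The tree may have any binary shape, and the mixture may have any condition number. When a constant fraction of the effects changes per branch, a constant number of leaves per latent suffices for the tree. Polynomially many leaves suffice for exact disentanglement from exact predictors.

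The main idea is to improve the coordinates before deciding which environments are neighbours. We repeatedly blur the predictors just enough that true neighbours remain confusable, and whiten by the uncertainty that remains.

## 2 Problem formulation

Environments are the nodes of a tree $\mathcal T$ with arc set $\mathcal A$. Only its $n$ leaves are observed. Following Layne et al.,

$$\mathbb E[Y\mid \mathbf X,e]=w_e^\top\Psi(\mathbf X),\qquad w_e=w_0+\sum_{a\in\mathrm{path}(0,e)}\delta_a\in\mathbb R^k. \tag{1}$$

Every internal node has three neighbours. We write $\delta_a=\sqrt{t_a}\,\xi_a$, with unknown branch lengths $t_a\in[1,b]$, and let $\Xi\in\mathbb R^{\mathcal A\times k}$ have rows $\xi_a$. The bound $b$ is known. A root with two children is handled by merging its two arcs and doubling $b$.

The learner first fits a shared encoder $\hat\Psi$ and one unconstrained head $\hat w_e$ per leaf. This fit uses no tree. Our algorithm takes the heads as input, in the form

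$$\hat w_e=\mathbf L^\top(w_e+\zeta_e). \tag{2}$$

Here $\mathbf L$ is unknown and invertible, and $\zeta_e$ is estimation error. Both may depend on $\Xi$. The goals are to recover the unrooted topology of $\mathcal T$, and to recover $\Psi$ up to permutation and scaling.

Running times exclude the initial fit. They count arithmetic operations, with exponentials, Gaussian draws and eigendecompositions as primitives.

### 2.1 Learning the tree and the coordinates

For a pair of leaves $\pi=\{e,e'\}$ put $x_\pi=\hat w_e-\hat w_{e'}$, with either sign. Write $\langle x,y\rangle_M=x^\top My$. Let $\nu(M)$ be the $\lceil n/3\rceil$-th smallest of the $n$ squared nearest-neighbour distances in this metric. Set

$$\tau=\frac{k}{64\log n},\quad R=324b^2,\quad \Lambda=(R+1)2^{R+1}+1,\quad D=\lceil48\Lambda R\rceil .$$

**Step 1 (localize).** Let $J$ be a uniformly random leaf, and start from $S=\operatorname{Cov}(\hat w_J)$. While $\nu(S^{-1})<\tau/(36b)$, update

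$$S\leftarrow\mathbb E\operatorname{Cov}\big(\hat w_J\mid \hat w_J+\sqrt\tau\,S^{1/2}g\big),\qquad g\sim\mathcal N(0,I). \tag{3}$$

The conditional covariance is an explicit finite sum. The outer expectation is replaced by an average over $n^7$ draws.

**Step 2 (filter).** Repeat the following $1+\lceil\log_2k\rceil$ times.

1. Put $M=S^{-1}$ and $\rho=36b\,\nu(M)$. Form the graph $G(M)$ of pairs with $\|x_\pi\|_M^2\le\rho$.
2. Delete all pairs at leaves whose degree in $G(M)$ exceeds $4^D$.
3. Let $S=\sum x_\pi x_\pi^\top$ over the remaining pairs. While one of them has $x_\pi^\top S^{-1}x_\pi>23bk/n$, delete it and recompute $S$.

**Step 3 (smooth).** With $M$ and $\rho$ computed from the final $S$, put

$$S_*=\sum_\pi\big(1-\|x_\pi\|_M^2/\rho\big)_+\,x_\pi x_\pi^\top .$$

**Step 4 (merge).** Let $M$ be the multiple of $S_*^{-1}$ with $\min_\pi\|x_\pi\|_M^2=3bk$. Start from singleton groups with centres $c_{\{e\}}=\hat w_e$. For two groups $A,B$, let $\mathcal Y$ be the set of points $y$ with $\|y-c_A\|_M^2\le40b^3k$ in the convex hull of

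$$\{\hat w_e:\ e\notin A\cup B,\ \|\hat w_e-c_A\|_M^2\le40b^3k\log n\}.$$

The groups *pass* if

$$\|c_A-c_B\|_M^2\le10b^2k\quad\text{and}\quad\langle c_A-c_B,y-y'\rangle_M\le k/2\ \text{ for all }y,y'\in\mathcal Y. \tag{4}$$

This is checked by a convex program. Merge a passing pair and give it centre $(c_A+c_B)/2$. When three groups remain, join them at a node.

**Step 5 (unmix).** From the recovered topology, compute the set $\mathcal H$ of leaf pairs with short, edge-disjoint paths given by Lemma A.3(a). Whiten their differences by their empirical second moment, obtaining vectors $z_\pi$. Find the top $k$-dimensional eigenspace of the operator

$$Q\mapsto|\mathcal H|^{-1}\sum_{\pi\in\mathcal H}(z_\pi^\top Qz_\pi)\,z_\pi z_\pi^\top \tag{5}$$

on symmetric matrices. Project a standard Gaussian symmetric matrix onto it, and let $\tilde u_1,\dots,\tilde u_k$ be the unit eigenvectors of the result. For each $j$, minimize $\sum_{\pi\in\mathcal H}|z_\pi^\top u|$ subject to $\tilde u_j^\top u=1$. Return $\mathbf U$, the whitening matrix times the matrix of minimizers.

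The algorithm reports failure if a step is undefined or if Step 1 exceeds $n$ iterations.

## 3 Identifiability without a known tree

We first recall why the fitted heads have the form (2). We then recover the tree, and finally the individual latents.

### 3.1 Linear identification

**Assumption 3.1 (Data-generating process).** Equation (1) holds at every leaf. The inputs have a common support, on which the values of $\Psi$ span $\mathbb R^k$.

**Proposition 3.2 (Layne et al., restricted to leaves).** Suppose Assumption 3.1 holds and the leaf weights span $\mathbb R^k$. If a model with $k$ features matches the regression function at every leaf, then $\Psi=\mathbf L\hat\Psi$ and $\hat w_e=\mathbf L^\top w_e$ for an invertible $\mathbf L$.

Indeed, stacking the heads gives $W\Psi=\hat W\hat\Psi$, so $\Psi=\mathbf L\hat\Psi$ with $\mathbf L=W^+\hat W$. Since the values of $\Psi$ span, $\mathbf L$ is invertible and $W\mathbf L=\hat W$. Under the hypotheses below, the leaf weights span with high probability, by (7).

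### 3.2 Recovery of the tree

Tree recovery needs only a concentration property.

**Assumption 3.3 (Concentrated changes).** There is $K\ge1$ such that, for every linear map $F$ on $\mathbb R^{\mathcal A\times k}$ of operator norm at most one and every $u>0$,

$$\mathbb P\big(\big|\,\|F(\Xi)\|-\|F\|_{\rm HS}\big|>K\sqrt u\big)\le2\exp(-u).$$

Our main example is the following.

**Assumption 3.4 (Random sparse changes).** We have $\xi_{aj}=\beta_{aj}g_{aj}/\sqrt\theta$, where the $\beta_{aj}\sim\mathrm{Bernoulli}(\theta)$ and $g_{aj}\sim\mathcal N(0,1)$ are all independent.

Each branch then changes $\theta k$ effects on average, and $\theta=1$ is Brownian evolution. By Lemma A.2, Assumption 3.4 implies Assumption 3.3 with $K^2=O(1/\theta)$.

**Theorem 3.5 (Tree recovery under unknown mixing).** For every $b\ge1$ and $\varepsilon_0\in(0,1)$ there is a constant $C$ with the following property. Suppose Assumption 3.3 holds and

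$$k\ge CK^2\log^2n,\qquad n\ge CK^6k.$$

Let the input be (2), with any invertible $\mathbf L$ and with

$$\max_e\|\zeta_e\|^2\le \frac kC,\qquad \Big\|\sum_e\zeta_e\zeta_e^\top\Big\|\le \frac n{CK^4}.$$

Steps 1–4 run in polynomial time. With probability at least $1-1/n$, they return the unrooted topology of $\mathcal T$ and a matrix satisfying

$$(1-\varepsilon_0)\,\sigma\,\mathbf L^\top\mathbf L\preceq S_*\preceq(1+\varepsilon_0)\,\sigma\,\mathbf L^\top\mathbf L\quad\text{for some }\sigma>0.$$

The proof is in Appendix A.1.

The TBR penalty does not depend on the position of the root. On this event, TBR with the learned tree is therefore the same optimization problem as TBR with the true tree. When $\Psi=\mathbf L\hat\Psi$, the encoder $S_*^{1/2}\hat\Psi$ already equals $\Psi$ up to an orthogonal map, a scalar and distortion $1\pm\varepsilon_0$. For constant $K$, the permitted error in a head is a constant fraction of the change along one branch.

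**Proof sketch.** Work in the true coordinates. Every binary tree contains $n/4$ pairs of nearby leaves with edge-disjoint paths, and their differences are nearly isotropic. We do not know these pairs, but they control the update (3).

As long as the added noise confuses the members of most such pairs, the new $S$ stays above $I/10$ in every direction. On the other hand, there are only $n$ candidates for $J$, so the remaining uncertainty is small and $\det S$ falls by a factor $2^k$. The loop must therefore stop. When it does, $S^{-1}$ has effective rank at least of order $k/\log n$.

Every metric of this effective rank, even one chosen from the data, has few false neighbours. Those that remain can inflate the next covariance in some directions. However, $q$ inflated directions admit only $O(K^2q)$ false pairs, which inflate only $O(K^2qk/n)$ directions in the next round. Thus $q$ contracts to zero. Step 3 then gives an accurate metric. Step 4 detects subtrees lying between two groups by averaging their leaves.

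If the mixture is fixed in advance, $n$ need not exceed $k$.

**Corollary 3.6 (Correlated traits).** Suppose Assumption 3.3 holds with known $K$, the matrix $\mathbf L$ is nonrandom, and $\zeta=0$. If $k\ge CK^2\log^2n$ and $n\ge CK^8\log^2n$, with $C=C(b)$, the topology can be recovered in polynomial time with probability at least $1-1/n$.

In particular, for large $n$, a binary phylogeny with branch lengths in $[1,b]$ can be recovered from $C\log^2n$ Brownian traits with any unknown nonsingular covariance.

The proof is in Appendix A.2.

### 3.3 Identification up to scaling and permutation

**Theorem 3.7 (Disentanglement without the tree).** For every $b$ there is a constant $C$ with the following property. Suppose Assumptions 3.1 and 3.4 hold, with $\theta<1$ and

$$\theta k\ge C\log^2n,\qquad n\ge\big(k/(1-\theta)\big)^C .$$

Let $(\hat\Psi,\hat w)$ be any model with $k$ features that matches the regression function at every leaf. Steps 1–5 run in polynomial time. With probability at least $1-n^{-1/10}$, they recover the unrooted tree, and $\mathbf U^{-1}\hat\Psi$ equals $\Psi$ up to permutation and scaling.

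The proof is in Appendix A.3. Once the tree is known, edge-disjoint paths give independent sparse vectors. Their fourth moments locate the axes approximately, and the linear programs round to the exact axes.

### 3.4 Necessity of the size conditions

**Proposition 3.8.** Suppose Assumption 3.4 holds, all branch lengths equal one, and $\zeta=0$.

1. There is an absolute $c>0$ such that, if $\theta k\le c\log n$, the worst-case probability that any estimator recovers the topology tends to zero as $n\to\infty$. This holds even when $\mathbf L=I$.
2. If $\theta=1$, $n\le k$, and $\mathbf L$ may depend on $\Xi$, then no estimator has better worst-case success probability than a uniform guess.

The proof is in Appendix A.4. Thus the number of changes per branch in Theorem 3.5 is optimal up to one factor of $\log n$. For Gaussian changes, the number of leaves is optimal up to a constant.

## 4 Related work

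The closest work is Layne et al. (2024), whose model we use. Their result is deterministic and covers 1-sparse changes. Ours needs random changes and large dimension, but requires neither the tree nor its internal nodes.

**Sparse predictors.** Lachapelle et al. (2023), Fumero et al. (2023) and Park et al. (2026) disentangle representations through tasks that each use few latents. Lee et al. (2026) use few environments with unknown intervention targets. In our setting the predictors are dense, and the learner must discover which of their differences are sparse.

**Tree reconstruction.** Efficient reconstruction from independent characters is well understood (Erdős et al., 1999; Daskalakis et al., 2011), including for Gaussian models (Mossel et al., 2013). Gray et al. (2023) allow coordinates that satisfy a mixing condition, which an arbitrary $\mathbf L$ need not preserve. Step 4 follows the cherry-merging approach of Daskalakis et al. and uses clade averages as in Roch (2010).

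**Correlated traits.** Given the tree, trait covariance can be estimated from independent contrasts (Felsenstein, 1985). Tolkoff et al. (2018) give Bayesian procedures for latent factors on a phylogeny. Zhou (2014) estimates row and column dependence from one matrix under sparsity assumptions on both. We know of no earlier polynomial-time guarantee of exact tree recovery with an arbitrary unknown trait covariance.

**Algorithmic ingredients.** The update (3) is inspired by stochastic localization (Eldan, 2013), in its Gaussian-channel form (El Alaoui and Montanari, 2022). Reweighting and whitening appear in affine-invariant clustering (Brubaker and Vempala, 2008), and leverage trimming in Dunagan and Vempala (2004). Step 5 combines fourth-order eigenmatrices (Cardoso and Souloumiac, 1993) with linear-programming rounding (Spielman et al., 2012; Sun et al., 2017). The main new contribution is the construction and analysis of Steps 1–3, which find the metric from dependent leaves without the tree.

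## 5 Conclusion

Under random changes, comparable branch lengths and the size conditions of Section 3, the tree need not be supplied. Linearly identified leaf predictors determine it. If the predictors are exact and the changes sparse, they determine the disentangled representation too, and both can be computed in polynomial time.

The results are asymptotic, and our constants are very large. They do not cover a bounded number of changes per branch. Closing the gap between $\log n$ and $\log^2n$, and reducing the polynomial in Theorem 3.7, remain open.

## References

- Brubaker, S. C. and Vempala, S. (2008). Isotropic PCA and affine-invariant clustering. *FOCS*.
- Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. *IEE Proc. F*.
- Daskalakis, C., Mossel, E. and Roch, S. (2011). Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Relat. Fields*.
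- Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Erdős, P. L., Steel, M., Székely, L. and Warnow, T. (1999). A few logs suffice to build (almost) all trees (I). *Random Struct. Algorithms*.
- Felsenstein, J. (1985). Phylogenies and the comparative method. *Am. Nat.*
- Felsenstein, J. (1988). Phylogenies and quantitative characters. *Annu. Rev. Ecol. Syst.*
- Fumero, M. et al. (2023). Leveraging sparse and shared feature activations for disentangled representation learning. *NeurIPS*.
- Gray, A., Modell, A., Rubin-Delanchy, P. and Whiteley, N. (2023). Hierarchical clustering with dot products recovers hidden tree structure. *NeurIPS*.
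- Lachapelle, S. et al. (2023). Synergies between disentanglement and sparsity. *ICML*.
- Layne, E., Hartford, J., Lachapelle, S., Blanchette, M. and Sridhar, D. (2024). Sparsity regularization via tree-structured environments for disentangled representations. arXiv:2405.20482.
- Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Mossel, E., Roch, S. and Sly, A. (2013). Robust estimation of latent tree graphical models. *IEEE Trans. Inf. Theory*.
- Park, K., Frans, K. and Abbeel, P. (2026). Disentanglement from nonlinear task sparsity. arXiv:2612.17731.
- Roch, S. (2010). Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science*.
- Spielman, D., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- Sun, J., Qu, Q. and Wright, J. (2017). Complete dictionary recovery over the sphere II. *IEEE Trans. Inf. Theory*.
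- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
- Tolkoff, M. et al. (2018). Phylogenetic factor analysis. *Syst. Biol.*
- Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.*

## A Appendix

### A.1 Proof of Theorem 3.5

**Conventions.** Multiplying all inputs by $\mathbf L^\top$ replaces every $S$ by $\mathbf L^\top S\mathbf L$ and leaves the law of all decisions unchanged. We may therefore take the inputs to be $v_e=w_e+\zeta_e$.

Constants in $O(\cdot)$ depend only on $b$. Choose, in this order, $\varepsilon$ small, $\gamma$ small, $C_1$ large and $C$ large. Put

$$r=\lceil C_1K^2\log n\rceil,\qquad m=\lceil\gamma n/K^4\rceil,\qquad m_1=4^{2D+4}m .$$

The hypotheses give $m\ge C_1K^2k$ and $\tau>3240b^2r$. For $M\succ0$ let $[M]=\max(\operatorname{tr}M,r\|M\|)$. Call $M$ *spread* if $[M]=\operatorname{tr}M$.

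For a vector $p$ on the leaves, write $w(p)=\sum_ep_ew_e$, and define $v(p)$ likewise. If $p$ sums to zero, then $w(p)=\Xi^\top\phi(p)$, where $\phi(p)_a$ is $\sqrt{t_a}$ times the sum of $p$ below $a$. For a pair $\pi=\{e,e'\}$, put $\phi_\pi=\phi(1_e-1_{e'})$. Then $d_\pi=\|\phi_\pi\|^2\ge2$ is the length of its path.

A pair is *local* if its path has at most $2D$ edges, and *far* otherwise. Each leaf is in fewer than $4^D$ local pairs. A *matching* is a set of pairs with no leaf in common. The set $\mathcal H$ of Lemma A.3(a) is a matching of at least $n/4$ local pairs with $d_\pi\le8b$.

A *clade* $A$ is the set of leaves on one side of an edge. Its root is the endpoint on that side. Let $\mu_A$ give mass $2^{-h}$ to each leaf at depth $h$ from this root. Its *energy* is the sum, over edges inside $A$, of $t_a$ times the squared mass beyond $a$. This is at most $b\sum_{h\ge1}2^h4^{-h}=b$.

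Let $\mu_A'$ be $\mu_A$ conditioned on depth at most $\log_2(2n)$. The conditioning removes at most half the mass, so $\mu'_A$ has energy at most $4b$.

**Lemma A.1 (Regularity).** With probability at least $1-1/(2n)$, all of the following hold.

- **(R1)** If $p$ and $p'$ are each a difference of two vectors among the $\mu_A,\mu_A'$, then
$$|\langle w(p),w(p')\rangle-k\langle\phi(p),\phi(p')\rangle|\le\varepsilon k\|\phi(p)\|\|\phi(p')\|/\sqrt{\log n}.$$
- **(R2)** We have $\|\sum_{\pi\in\mathcal P}(x_\pi x_\pi^\top-d_\pi I)\|\le\varepsilon n$ for $\mathcal P=\mathcal H$, and for $\mathcal P=\{\pi\text{ local}:d_\pi\le s\}$ with any $s$.
- **(R3)** We have $\|\sum_{\pi\in\mathcal P}x_\pi x_\pi^\top\|\le\varepsilon n$ for every set $\mathcal P$ of at most $m_1$ local pairs.
- **(R4)** For every $M\succ0$, all but $3m$ local pairs satisfy $|\|x_\pi\|_M^2-d_\pi\operatorname{tr}M|\le\varepsilon[M]$. We call the others *exceptional*.
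- **(R5)** For every spread $M$, a matching of far pairs with $\|x_\pi\|_M^2\le(D/8)\operatorname{tr}M$ has at most $4^{D+2}m$ members.
- **(R6)** For every orthogonal projection $P$ of corank $q$, where $0\le q\le k/2$, a matching of far pairs with $\|Px_\pi\|^2\le Dk/8$ has at most $4^{D+2}C_1K^2q$ members.

We prove this in Appendix A.5 and now work on this event.

For a difference $p$ of probability vectors, $\|v(p)-w(p)\|\le\varepsilon\sqrt k$. Hence, for $p$ as in (R1) with $\|\phi(p)\|\ge1$,

$$\|v(p)\|^2=(1+O(\varepsilon))\,k\|\phi(p)\|^2. \tag{6}$$

In particular, $\|x_\pi\|^2\le9bk$ on $\mathcal H$, and $\|x_\pi\|^2=O(nk)$ for all pairs. By (R2) and (R3), if $\mathcal H'$ omits at most $m_1$ pairs of $\mathcal H$, then

$$\sum_{\pi\in\mathcal H'}x_\pi x_\pi^\top\succeq\tfrac25nI. \tag{7}$$

**The statistic $\nu$.** We claim that

$$\nu(M)\le9b[M]\ \text{ for all }M\succ0,\qquad \nu(M)\ge\tfrac14\operatorname{tr}M\ \text{ for spread }M. \tag{8}$$

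The nonexceptional pairs of $\mathcal H$ cover more than $n/3$ leaves and have $\|x_\pi\|_M^2\le9b[M]$. This gives the first bound.

For the second, every pair with $\|x_\pi\|_M^2\le\operatorname{tr}M$ is exceptional or far. By (R4) and (R5), the endpoints of a maximal matching of such pairs form a set $\mathcal B$ of $O(m)$ leaves that meets all of them. A leaf outside $\mathcal B$ with a neighbour at squared distance at most $\operatorname{tr}M/4$ has that neighbour in $\mathcal B$. Two such leaves cannot share the neighbour, by the triangle inequality. So at most $2|\mathcal B|<n/3$ leaves have a neighbour this close.

**Step 1 ends with a spread metric.** We show that $S\succeq I/10$ throughout. Initially, condition on the pair of $\mathcal H$, if any, that contains $J$. The law of total covariance and (7) give

$$S\succeq\frac1{2n}\sum_{\pi\in\mathcal H}x_\pi x_\pi^\top\succeq I/5.$$

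Suppose $M=S^{-1}\preceq10I$ and the loop continues. If $M$ is spread, (8) gives $[M]\le\tau/(9b)$. Otherwise $[M]\le10r\le\tau/(9b)$. In both cases the set $\mathcal H'$ of nonexceptional pairs of $\mathcal H$ satisfies $\|x_\pi\|_M^2\le\tau$. Let $S'$ be the exact expectation in (3).

For a lower bound on $S'$, reveal in addition the pair of $\mathcal H'$, if any, that contains $J$. This can only decrease the expected conditional covariance. Given the pair $\pi$, the two hypotheses are Gaussians at Mahalanobis distance at most one. Their Bayes error is at least $\mathbb P(\mathcal N(0,1)>1/2)>2/7$. The posterior probability $\lambda$ of one hypothesis therefore satisfies

$$\mathbb E\,\lambda(1-\lambda)\ge\tfrac12\mathbb E\min(\lambda,1-\lambda)\ge\tfrac17.$$

The conditional covariance is $\lambda(1-\lambda)x_\pi x_\pi^\top$, and each pair has probability $2/n$. By (7), $S'\succeq\frac4{35}I$.

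For an upper bound, let $v_{\hat J}$ be the input nearest to the noisy observation in the metric $M$. Comparing its distance with that of $v_J$ gives

$$\|v_{\hat J}-v_J\|_M\le2\sqrt\tau\,\max_{e\ne J}\langle g,u_e\rangle_+,$$

where $u_e$ is the unit vector along $M^{1/2}(v_e-v_J)$. Integrating the Gaussian union bound shows that the squared maximum has mean at most $2\log n+2\le4\log n$. The posterior mean minimizes the mean squared error, so

$$\operatorname{tr}(MS')\le16\tau\log n=k/4 .$$

The matrices being averaged have entries $O(nk)$. By Hoeffding's inequality, the Monte Carlo error has operator norm at most $1/100$, except with probability at most $n^{-3}$. The updated matrix thus satisfies $S_{\rm new}\succeq I/10$ and $\operatorname{tr}(MS_{\rm new})\le k/2$. The arithmetic–geometric mean inequality gives $\det S_{\rm new}\le2^{-k}\det S$.

Initially $S\preceq O(nk)I$, so the loop stops after $O(\log n)$ iterations. At that point (8) gives

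$$[M]\ge\frac{\tau}{324b^2}>10r\ge r\|M\|.$$

Hence $M$ is spread.

**Step 2 eliminates far pairs.** Consider a round that starts from a spread $M$. By (8),

$$9b\operatorname{tr}M\le\rho\le R\operatorname{tr}M. \tag{9}$$

Thus $G(M)$ contains all nonexceptional pairs of $\mathcal H$.

Since $4R\le D/8$, (R5) gives a set $\mathcal B$ of at most $2\cdot4^{D+2}m$ leaves that meets every far pair with $\|x_\pi\|_M^2\le4\rho$. By the triangle inequality, the neighbours outside $\mathcal B$ of any one leaf are pairwise local. There are therefore at most $4^D$ of them. A leaf of larger degree must lie in $\mathcal B$ or be adjacent to it, and there are at most $(1+4^D)|\mathcal B|$ such leaves. After the degree deletion, at most $m_1$ pairs of $\mathcal H$ are missing.

By (7), the surviving pairs of $\mathcal H$ ensure $S\succeq\frac25nI$. Each of them then has $x_\pi^\top S^{-1}x_\pi\le22.5bk/n$. By induction, none is ever trimmed.

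Split the resulting matrix as $S=S_{\rm loc}+S_{\rm far}$. Nonexceptional local pairs in $G(M)$ have $d_\pi\le R+1$, and there are at most $2^{R+1}n$ such pairs. Thus (R2) and (R3) give $S_{\rm loc}\preceq\Lambda nI$.

Let $q'$ count the eigenvalues of $S$ above $2\Lambda n$. Each corresponding eigenvector contributes at least $1/2$ to $\operatorname{tr}(S^{-1}S_{\rm far})$, while each remaining far pair contributes at most $23bk/n$. Let $\ell$ be the largest size of a matching of far pairs in $G(M)$. Degrees are now bounded, so $O(\ell)$ far pairs remain. Therefore

$$q'=O(\ell k/n). \tag{10}$$

By (R5), $q'=O(\gamma k)\le k/2$. The new metric $M'=S^{-1}$ consequently satisfies

$$\frac{P}{2\Lambda n}\preceq M'\preceq\frac3nI \tag{11}$$

for a projection $P$ of corank $q'$. It is spread, because $\operatorname{tr}M'/\|M'\|\ge k/(12\Lambda)\ge r$.

Every later round starts from a metric satisfying (11), say with corank $q$. By (9), each pair in its graph has

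$$\|Px_\pi\|^2\le2\Lambda n\cdot R\cdot\frac{3k}n\le \frac{Dk}8.$$

Now (R6) and (10) give $q'=O(C_1K^2qk/n)\le q/2$. After the prescribed number of rounds the corank is zero. By (R6), the graph of the final metric contains no far pair.

**Step 3 recovers the metric.** Let $R_0=\rho/\operatorname{tr}M\in[9b,R]$ and $\omega_\pi=(1-d_\pi/R_0)_+$. Only local pairs contribute to $S_*$. For a nonexceptional pair, the weight used in $S_*$ differs from $\omega_\pi$ by at most $\varepsilon$. By (R2) and (R3),

$$\Big\|S_*-\sum_{\pi\text{ local}}\omega_\pi x_\pi x_\pi^\top\Big\|=O(\varepsilon n).$$

Also $\omega_\pi=R_0^{-1}\int_0^{R_0}1\{d_\pi\le s\}\,ds$. By (R2), the last sum is within $\varepsilon n$ of $\sigma I$, where $\sigma=\sum\omega_\pi d_\pi$. The pairs of $\mathcal H$ have $\omega_\pi\ge1/9$, so $\sigma\ge n/18$. Hence $\|S_*/\sigma-I\|=O(\varepsilon)\le\varepsilon_0$.

**Step 4 recovers the tree.** The smallest $d_\pi$ lies in $[2,2b]$. By (6), the normalized metric is $M=\sigma_1(I+O(\varepsilon))$ with $\sigma_1\in[1,2b]$.

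Suppose inductively that the groups are clades with $c_A=v(\mu_A)$, and that there are at least four of them. Call $A,B$ *siblings* if the path between their roots has exactly one interior node. Contracting the groups gives a binary tree, so siblings exist. Merging siblings preserves the induction hypothesis. It remains to show that exactly the siblings pass. Put $p=\mu_A-\mu_B$.

*Siblings pass.* Here $\|\phi(p)\|^2\le4b$, so (6) gives the first condition in (4). Let $e,e'$ be leaves used in defining $\mathcal Y$. By (6), their distance in the tree is $O(\log n)$. Their path is disjoint from the support of $\phi(p)$. Thus (R1) gives

$$|\langle w(p),w_e-w_{e'}\rangle|=O(\varepsilon k).$$

The same bound holds for convex combinations of these differences. For $y,y'\in\mathcal Y$, both $v(p)$ and $y-y'$ have norm $O(\sqrt k)$. Restoring the errors $\zeta$ and replacing $\sigma_1I$ by $M$ therefore changes the inner product by $O(\varepsilon k)$. It remains below $k/4$.

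*Other pairs fail.* Suppose $A,B$ are not siblings but satisfy the first condition in (4). By (6), the path between their roots has length at most $11b^2$. Two distinct clades $A_1,A_2$ branch off this path; let $A_1$ be the one nearer to $A$. Put $y_i=v(\mu'_{A_i})$.

The energy bounds give $\|\phi(\mu'_{A_i}-\mu_A)\|^2\le17b^2$. Every leaf $e$ in the support of $\mu'_{A_i}$ has

$$\|\phi(1_e-\mu_A)\|^2\le b\log_2(2n)+13b^2.$$

By (6), $y_1,y_2\in\mathcal Y$. The inner product $\langle\phi(p),\phi(\mu'_{A_1}-\mu'_{A_2})\rangle$ is the distance between the two branching nodes, which is at least one. Hence (R1) gives

$$\langle c_A-c_B,y_1-y_2\rangle_M\ge k-O(\varepsilon k)>3k/4.$$

Both cases have constant relative slack, so it suffices to solve the convex programs approximately. The total failure probability is at most $1/n$. ∎

### A.2 Proof of Corollary 3.6

Let $C'$ be the constant of Theorem 3.5 for $\varepsilon_0=1/2$. Keep the first $k'=\lceil C'K^2\log^2n\rceil$ observed coordinates. Factor the corresponding columns of $\mathbf L$ as $V\mathbf L'$, where $V$ has orthonormal columns and $\mathbf L'$ is invertible.

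The retained data have the form (2), with changes $\Xi V$ and mixture $\mathbf L'$. Composing a linear map with $\Xi\mapsto\Xi V$ preserves its operator and Hilbert–Schmidt norms. Since $V$ is nonrandom, $\Xi V$ satisfies Assumption 3.3 with the same $K$. Apply Theorem 3.5 in dimension $k'$. ∎

### A.3 Proof of Theorem 3.7

The size conditions of Theorem 3.5 hold, because $K^2=O(1/\theta)$ and $1/\theta\le k$. By (7) and Proposition 3.2, the heads satisfy (2) with $\zeta=0$, and the tree is recovered.

The set $\mathcal H$ depends only on the topology. In the true coordinates, the vectors $x_\pi$ for $\pi\in\mathcal H$ are independent. Each has independent, identically distributed, symmetric coordinates. A coordinate is a sum of at most nine Bernoulli–Gaussian terms, allowing for a merged root edge. It has variance $d_\pi$ and fourth cumulant $\kappa_\pi\ge3(1-\theta)$, and it vanishes with probability at least $(1-\theta)^9$.

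Write $O^*(\cdot)$ for bounds up to a fixed power of $k/(1-\theta)$, and $\operatorname{avg}$ for averages over $\mathcal H$. Consider the averages of all monomials of degree two or four, and of

$$1\{x_j=0\}x_ix_{i'},\qquad \operatorname{sign}(x_j)x_i,\qquad |x_j|.$$

By Chebyshev's inequality, all are within $n^{-1/4}$ of their means, except with probability $O^*(n^{-1/2})$.

**Approximate axes.** Whitening removes $\mathbf L$ up to an orthogonal map, under which Step 5 is equivariant in law. We may thus take $z_\pi=\Sigma^{-1/2}x_\pi$, where $\Sigma=\operatorname{avg}x_\pi x_\pi^\top$ is within $O^*(n^{-1/4})$ of $(\operatorname{avg}d_\pi)I$. We have

$$\mathbb E\,(x_\pi^\top Qx_\pi)x_\pi x_\pi^\top=d_\pi^2\big((\operatorname{tr}Q)I+2Q\big)+\kappa_\pi\operatorname{diag}Q .$$

The operator (5) is therefore within $O^*(n^{-1/4})$ of

$$Q\mapsto\alpha\big((\operatorname{tr}Q)I+2Q\big)+\alpha'\operatorname{diag}Q,\qquad \alpha>0,\quad\alpha'\ge\frac{3(1-\theta)}{64b^2}.$$

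This operator equals $2\alpha$ on matrices with zero diagonal. It preserves the diagonal matrices, where its eigenvalues are at least $2\alpha+\alpha'$. By the Davis–Kahan theorem, the computed projection is within $O^*(n^{-1/4})$ of $Q\mapsto\operatorname{diag}Q$.

Except with probability $O^*(n^{-1/8})$, the Gaussian matrix has Frobenius norm at most $2k$ and its diagonal entries are $n^{-1/8}$-separated. A second application of Davis–Kahan shows that, after reordering and changing signs, $\tilde u_j$ is within $O^*(n^{-1/8})$ of the coordinate vector $\mathbf e_j$.

**Exact axes.** After a change of variables, the $j$-th linear program minimizes $\operatorname{avg}|x_\pi^\top u|$ subject to $a^\top u=1$. Here $a=\Sigma^{1/2}\tilde u_j$ is a positive multiple of $\mathbf e_j+O^*(n^{-1/8})$.

The point $\mathbf e_j/a_j$ is feasible. A nonzero feasible displacement has the form $h_j\mathbf e_j+h'$, with $0\ne h'\perp\mathbf e_j$ and $|h_j|=O^*(n^{-1/8})\|h'\|$. By convexity, it increases the objective by at least

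$$\operatorname{avg}1\{x_{\pi j}=0\}|x_\pi^\top h'|+\operatorname{avg}\operatorname{sign}(x_{\pi j})\,x_\pi^\top h'-|h_j|\operatorname{avg}|x_{\pi j}| .$$

Since $\|x_\pi\|\le3\sqrt{bk}$, the first term is at least

$$\frac{\operatorname{avg}1\{x_{\pi j}=0\}(x_\pi^\top h')^2}{3\sqrt{bk}\,\|h'\|}\ge\frac{(1-\theta)^9}{3\sqrt{bk}}\|h'\|.$$

The other two terms are $O^*(n^{-1/8})\|h'\|$, because $\mathbb E\operatorname{sign}(x_j)x_i=0$ for $i\ne j$. For large $C$ the total is positive, so $\mathbf e_j/a_j$ is the unique minimizer.

It follows that $\mathbf L\mathbf U$ is a permutation-scaling matrix, and $\mathbf U^{-1}\hat\Psi=(\mathbf L\mathbf U)^{-1}\Psi$. The failure probability is $1/n+O^*(n^{-1/8})\le n^{-1/10}$. ∎

### A.4 Proof of Proposition 3.8

*Part 1.* Take a caterpillar rooted near one end. Away from its ends, choose $\lfloor n/4\rfloor$ edge-disjoint blocks. Each consists of an inner edge and its four adjacent edges, two of which lead to leaves. In each block, independently exchange the two leaf labels with probability $1/2$. The resulting topologies are distinct.

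Reveal all changes outside the blocks. For each block, also reveal the three differences between its upstream end node and its other end nodes, with the leaves listed by label. This information determines the data, and the blocks give independent binary testing problems.

Fix one coordinate in one block. With probability $(1-\theta)^5$, the revealed vector is zero under both hypotheses. With probability $\theta^5$ it is, after multiplication by $\sqrt\theta$, one of two fixed nondegenerate Gaussians. The two laws therefore have common mass at least

$$(1-\theta)^5+c_0\theta^5\ge\exp(-C_0\theta)$$

for absolute constants $c_0,C_0>0$. Over $k$ coordinates, the common mass is at least $\exp(-C_0\theta k)\ge n^{-1/2}$ if $c$ is small. All tests succeed with probability at most $(1-\frac12n^{-1/2})^{\lfloor n/4\rfloor}$, which tends to zero.

*Part 2.* The $n\le k$ leaf weights are almost surely linearly independent. Choose $\mathbf L$ to send them, in label order, to the first $n$ coordinate vectors. The input is then the same for every tree. ∎

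### A.5 Useful lemmas

**Lemma A.2.** Assumption 3.4 implies Assumption 3.3, with $K^2$ an absolute constant times $1/\theta$.

*Proof.* Put $f=\|F(\beta\circ g)\|$, where $\circ$ is the entrywise product. For fixed $\beta$, this is 1-Lipschitz in $g$, so it has Gaussian concentration about $h(\beta)=\mathbb E_gf$.

The function $h$ is convex on the unit cube. It is 1-Lipschitz, since $\mathbb E\|(\beta-\beta')\circ g\|\le\|\beta-\beta'\|$. By Talagrand (1995), a convex 1-Lipschitz function of independent $[0,1]$-valued variables is sub-Gaussian about its mean, with an absolute constant.

Hence the same holds for $f$. In particular, $\mathbb Ef$ is within an absolute constant of $(\mathbb Ef^2)^{1/2}=\sqrt\theta\,\|F\|_{\rm HS}$. Divide by $\sqrt\theta$. ∎

**Lemma A.3 (Pairs in a binary tree).** Let $n\ge6$.

(a) One can compute from the topology a matching $\mathcal H$ of at least $n/4$ pairs whose paths are edge-disjoint and have at most eight edges.

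(b) Every matching of $4^{D+1}s$ far pairs contains $s$ pairs whose matrix $\Phi$, with rows $\phi_\pi$, satisfies $\Phi\Phi^\top\succeq(D/2)I$.

*Proof.* (a) Pair two leaves that have a common neighbour, breaking ties by label. Pass to the subtree spanned by the other leaves, suppress nodes of degree two, and repeat. If two leaves remain at the end, pair them. This gives $\lfloor n/2\rfloor$ edge-disjoint paths. At most $(2n-3)/9$ of them have nine or more edges.

(b) Greedily select $2s$ of the pairs so that their $4s$ endpoints are more than $2D$ edges apart. The balls of radius $D$ about these endpoints are disjoint. The subtree spanned by the endpoints has $4s-2$ branching nodes. So at least $s$ pairs have an endpoint whose ball contains at most one branching node. Keep $s$ such pairs.

View $\sum\alpha_\pi\phi_\pi$ as a flow, multiplied by $\sqrt{t_a}$ on each edge. In the chosen ball of $\pi$, each of the $D$ levels contains at most two edges of the spanned subtree. Together these carry net flow $\pm\alpha_\pi$, so the level contributes at least $\alpha_\pi^2/2$ to the squared norm. Summing gives $\|\sum\alpha_\pi\phi_\pi\|^2\ge(D/2)\sum\alpha_\pi^2$. ∎

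For a symmetric matrix $Z$, let $\|Z\|_{(q)}$ be the sum of its $q$ largest absolute eigenvalues. The standard duality for this Ky Fan norm gives, for $M\succeq0$,

$$|\operatorname{tr}(MZ)|\le\|Z\|_{(q)}\max(\|M\|,\operatorname{tr}M/q). \tag{12}$$

**Lemma A.4.** Suppose Assumption 3.3 holds. Fix a matrix $A$ with $\|A\|\le1$, and put $Z=\Xi^\top A^\top A\Xi-\|A\|_F^2I$. For $1\le q\le k$ and $u>0$, with probability at least $1-2\exp(-u)$,

$$\|Z\|_{(q)}\le8\eta\sqrt q\,\|A\|_F+4\eta^2,\qquad \eta=K\sqrt{3kq+u}.$$

*Proof.* Let $V$ range over the operator-norm unit ball of $k\times q$ matrices. Separating positive and negative eigenvalues gives $\|Z\|_{(q)}\le2\sup_V|\operatorname{tr}V^\top ZV|$.

This ball has a $1/8$-net of size at most $17^{kq}\le\exp(3kq)$. Moving to the nearest net point changes the trace by at most $\|Z\|_{(q)}/4$. Thus $\|Z\|_{(q)}$ is at most four times the maximum over the net.

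Finally, $\operatorname{tr}V^\top ZV=\|A\Xi V\|_F^2-\|A\|_F^2\|V\|_F^2$. Apply Assumption 3.3 to $\Xi\mapsto A\Xi V$ and take a union bound over the net. ∎

**Proof of Lemma A.1.** We first take $\zeta=0$ and prove the statements with room to spare. Each edge lies on $O(1)$ local paths. Hence any matrix with rows $\phi_\pi$, over distinct local pairs, has operator norm $O(1)$, and Lemma A.4 applies after rescaling.

*(R1).* There are $O(n^4)$ choices of $p,p'$. Apply Assumption 3.3, with $u=7\log n$, to the sum and difference of the normalized vectors $\phi(p),\phi(p')$. Polarization gives relative error $O(K\sqrt{\log n/k})\le\varepsilon/\sqrt{\log n}$.

*(R2).* There are at most $n^2$ sets. Lemma A.4 with $q=1$ and $u=k$ bounds the error by $O(K\sqrt{kn}+K^2k)\le\varepsilon n/2$.

*(R3).* It suffices to treat sets of exactly $m_1$ local pairs. The logarithm of their number is at most $m_1\log(3\cdot4^Dn/m_1)=O(\sqrt{mn})$. Take $q=1$ and let $u$ exceed this bound by $k$. The norm is then

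$$O(m+K^2k+K^2\sqrt{mn})=O(\sqrt\gamma+1/C)\,n\le\varepsilon n/2.$$

*(R4).* Apply Lemma A.4 to every set of $m$ local pairs, with $q=r$ and $u=5m\log n$. There are at most $n^{2m}$ sets, and $\eta^2\le8mr/C_1$. By (12), simultaneously for all these sets and all $M$,

$$\Big|\sum_\pi(\|x_\pi\|_M^2-d_\pi\operatorname{tr}M)\Big|\le\tfrac12\varepsilon m[M].$$

So fewer than $m$ pairs deviate upwards by more than $\varepsilon[M]/2$, and fewer than $m$ deviate downwards by that much.

*(R5).* For each set of $m$ pairs with $\Phi\Phi^\top\succeq(D/2)I$, put $A=(\Phi\Phi^\top)^{-1/2}\Phi$. It has orthonormal rows, and $\Phi^\top\Phi\succeq(D/2)A^\top A$. Apply Lemma A.4 with the parameters used for (R4). For every spread $M$,

$$\sum_\pi\|x_\pi\|_M^2\ge\tfrac D2\operatorname{tr}(M\Xi^\top A^\top A\Xi)>\tfrac D3\,m\operatorname{tr}M .$$

By Lemma A.3(b), no matching of $4^{D+1}m$ far pairs has all squared lengths at most $(D/3)\operatorname{tr}M$.

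*(R6).* The case $q=0$ follows from (R1). For $q\ge1$, put $s=\lceil C_1K^2q\rceil$ and $u=5s\log n$. Define $A$ as above for each set of $s$ pairs with $\Phi\Phi^\top\succeq(D/2)I$.

Assumption 3.3 gives $|\operatorname{tr}Z|\le sk/20$. In Lemma A.4 we have $\eta^2\le4sk/C_1$, so also $\|Z\|_{(q)}\le sk/20$. For every $P$ of corank $q\le k/2$,

$$\|A\Xi P\|_F^2=s(k-q)+\operatorname{tr}Z-\operatorname{tr}((I-P)Z)>sk/3.$$

Thus no matching of $4^{D+1}s$ far pairs has all $\|Px_\pi\|^2\le Dk/6$.

The failure probabilities of these events sum to $O(n^{-2})$.

*Errors.* Statement (R1) does not involve $\zeta$. The matrix with rows $\zeta_e-\zeta_{e'}$ over local pairs has operator norm $O(\sqrt{n/C})$. The corresponding matrix of true differences has norm $O(\sqrt n)$. So the quantities in (R2) and (R3) change by $O(n/\sqrt C)$. In (R6), each length changes by at most $2\sqrt{k/C}$.

For (R4) and (R5), fix any $M$. The error bound gives

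$$\sum_e\|\zeta_e\|_M^2\le\frac{m}{C\gamma}\operatorname{tr}M.$$

At most $m/(\gamma\sqrt C)\le m/4^D$ leaves therefore have $\|\zeta_e\|_M^2>C^{-1/2}\operatorname{tr}M$. They meet at most $m$ local pairs, and at most $m$ pairs of any matching. Every other length $\|x_\pi\|_M$ changes by at most $2C^{-1/4}\sqrt{\operatorname{tr}M}$. For large $C$, all these changes fit within the slack above. ∎
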